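# Mixed equilibria of the uniform price auction with quantity constraints and multiple bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the uniform price auction under complete information, with the price set at the lowest winning bid. Each of $n$ asymmetric bidders demands finitely many blocks at nonincreasing marginal values, submits one bid per block, and does not bid above value. For values outside a finite union of hyperplanes, every Nash equilibrium, pure or mixed, has a deterministic price and allocation. There are then at most $n$ equilibrium outcomes, and a simple procedure lists exactly these. For all values, almost surely at most one bidder receives less than his demand at the auction price. When demands are flat and values are private and unrestricted, no mechanism implements equilibrium outcomes in dominant strategies unless the quantity constraints, capped at the supply, are equal and divide the supply.

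*Keywords:* uniform price auction, mixed strategies, demand reduction, war of attrition, low price equilibrium

*JEL Classification:* C72; D44; D82

## 1 Introduction

This paper asks which outcomes can arise in equilibrium when asymmetric bidders with limited demands compete in a uniform price auction. Such bidders are typical of electricity markets, where a firm makes one offer for each of its generating units, and of permit and securities markets, where purchases are capped.

Yoon (2024) considers bidders who have a constant marginal value up to a quantity constraint and submit a single bid. He proposes a procedure for finding one Nash equilibrium outcome, and an ascending auction intended to implement it in dominant strategies. Yoon (2026) carries both over to consignment auctions. The 2024 paper leaves open the construction of a procedure for general marginal values and multiple bids.

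We give such a procedure for nonincreasing marginal values on finitely many blocks, and we show that it generically finds *every* equilibrium outcome. As in Yoon's Nash analysis, values are common knowledge, the price is the lowest winning bid, and nobody bids above value. We allow arbitrary mixed strategies and any rule for rationing at the margin. There are three results.

- For generic values, every equilibrium produces one listed outcome with probability one, and the list has at most $n$ entries. For all values, every listed outcome is an equilibrium outcome, and the bidders weakly prefer some listed outcome to any given equilibrium (Proposition 1).
- If no two bidders share a value and demand never equals supply exactly, then in every equilibrium the price is almost surely below the competitive price (Proposition 2).
- With flat demands and unrestricted private values, equilibrium outcomes can be implemented in dominant strategies exactly when the quantity constraints, capped at the supply, are equal and divide the supply. Equilibrium allocations can always be implemented, with other payments (Proposition 3).

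These results also correct two claims of Yoon (2024). His procedure can return an outcome that no equilibrium produces (Example 1), and the strategies proposed for his ascending auction are not dominant (Section 2).

Pure equilibria of this auction are well understood. Von der Fehr and Harbord (1993) and Fabra *et al.* (2006) analyze duopoly. Crawford *et al.* (2007) and de Frutos and Fabra (2012) allow many firms with stepwise costs, and describe pure equilibria in which one firm sets the price while the rest act as price takers. The test that our procedure applies to a candidate outcome is essentially theirs. For flat costs and single bids on a grid, Caragiannis *et al.* (2025) construct a pure equilibrium and give a one-sided bound on the price in mixed equilibria.

Our main contribution is the proof that mixed strategies generically add no outcomes. To our knowledge this is new even for flat demands and single bids once there are more than two constrained bidders. Its closest precedent is the uniqueness of the undominated equilibrium outcome in asymmetric Bertrand competition (Kartik, 2011).

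The main step reduces the game in random bid vectors to a stopping game. It uses the fact that outbidding a rival buys a discrete quantity at a small cost, a force that Kremer and Nyborg (2004) emphasize for discrete bids. The stopping game is a war of attrition, and our treatment of its atoms and gaps is in the tradition of Hendricks *et al.* (1988). To avoid a special convention on ties we let losing bids be random, as Blume (2003) does.

Section 2 uses two bidders to show why some restriction on values is needed. Section 3 gives the procedure and the results, and Section 4 concludes. The lemmas are proved in the Appendix.

## 2 The two-bidder case

Let the supply be $m$. Bidder $i=1,2$ values each of up to $q_i$ units at $v_i$ and submits one bid.

**[1] $q_1,q_2<m<q_1+q_2$ and $v_1>v_2$.** There is an equilibrium in which bidder 1 bids $v_1$, while bidder 2 bids zero and takes the remaining $m-q_1$ units. The roles can be reversed if $(m-q_2)v_1\ge q_1(v_1-v_2)$. Equilibria of this kind are familiar from Fabra *et al.* (2006), who also discuss mixed equilibria of the duopoly. Proposition 1 implies that there are no other outcomes without overbidding.

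In the ascending auction of Yoon (2024), the first exit ends this auction at a price of zero, however high the clock has risen. The bidder who leaves is rationed and the other is not. Whoever is meant to leave first therefore gains by outlasting his rival.

**[2] $m=3$, $q_1=q_2=2$ and $v_1=v_2=1$.** Against a bid drawn uniformly from $[0,1]$, every bid $b\in[0,1]$ earns
$$\int_0^b 2(1-y)\,dy+(1-b)^2=1 .$$
Independent uniform bids thus form an equilibrium, and its price is continuously distributed.

**[3] $m=2$, $(q_1,q_2)=(2,1)$ and $(v_1,v_2)=(2,1)$.** Let bidder 2 bid uniformly on $[1/2,1]$. A bid $b$ earns bidder 1 the payoff $2-b$ below this interval, $2b(2-b)$ within it, and $2(2-b)$ above it. The bids $0$ and $1$ are both optimal, and any mixture of them completes an equilibrium.

The price is random in [2] because two bidders share a value. It is random in [3] because a bidder is exactly indifferent between two prices. We will show that a random price always requires a coincidence of this sort.

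## 3 The main characterization

A supply $m>0$ is sold to $n\ge2$ bidders. Bidder $i$ demands $K_i$ divisible blocks, with sizes $q_{ik}>0$ and per-unit values $v_{i1}\ge\dots\ge v_{iK_i}>0$. The total size of all blocks exceeds $m$. Let $V_i(x)$ be the value of his first $x$ units, where units beyond his last block are worthless. His payoff from $x$ units at price $p$ is $V_i(x)-px$.

The case $K_i=1$ is Yoon's model. Blocks of size one give the standard multi-unit auction. A bidder whose blocks have equal values has a flat demand but multiple bids.

Bidder $i$ submits bids $b_{i1}\ge\dots\ge b_{iK_i}\ge0$. Let $d_i(p)$ be the total size of his blocks with bids above $p$, and $d_i^+(p)$ the total size of those with bids at least $p$. The price is the lowest winning bid,
$$P=\min\Big\{p\ge0:\ \sum_j d_j(p)<m\Big\}.$$
The allocation satisfies $d_i(P)\le x_i\le d_i^+(P)$ and $\sum_i x_i=m$. It is chosen by any measurable rule, possibly random, that depends on the bids only through $P$ and the numbers $d_j(P)$ and $d_j^+(P)$. Pro rata rationing at the margin, fixed or random priorities, and priority to higher values all qualify.

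An **equilibrium** is a Nash equilibrium in mixed strategies in which $b_{ik}\le v_{ik}$ almost surely for all $i$ and $k$. The results hold whether or not deviations above value are permitted.

### 3.1 An iterative procedure for finding the equilibrium outcomes

Let $D_i(p)$ be the total size of bidder $i$'s blocks worth more than $p$. Excess demand and residual supply are
$$Z(p)=\sum_jD_j(p)-m,\qquad R_i(p)=\max\Big\{0,\ m-\sum_{j\ne i}D_j(p)\Big\}.$$
Let $T$ consist of zero and all the values. The competitive prices form the interval $[w^-,w^+]$, where
$$w^-=\min\{p:Z(p)\le0\},\qquad w^+=\min\{p:Z(p)<0\}.$$
Both endpoints are values. Define
$$F_i(p)=\max_{x\ge0}\,[V_i(x)-px],\qquad L_i(p)=\max_{0\le x\le R_i(p)}[V_i(x)-px].$$
Thus $F_i(p)$ is the payoff from being served in full at price $p$, and $L_i(p)$ is the payoff from being served last.

Two kinds of outcome will appear.

- For $p<w^-$ and $R_i(p)>0$, the **low price outcome** $O(p,i)$ has price $p$. Bidder $i$ receives $R_i(p)$, and each $j\ne i$ receives $D_j(p)$.
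- The **competitive outcome** has price $w^-$. Each $j$ receives at least $D_j(w^-)$, and any remaining units go to blocks worth exactly $w^-$. If several bidders own such blocks, we do not distinguish among the divisions of these zero-surplus units.

The procedure has three steps.

**Step 1.** Go up through the prices $p\in T$ and record $L_i(p)$ and $F_i(p)$ for every bidder. Stop after the first price with $Z(p)\le0$, which is $w^-$.

**Step 2.** Let $\pi_i$ be the largest recorded $L_i(p)$. If $\pi_i>0$, call each $p$ with $L_i(p)=\pi_i$ a *best price* of bidder $i$.

**Step 3.** Consider each recorded price $p$ at which $F_j(p)\ge\pi_j$ for all $j$. If $p<w^-$, list $O(p,i)$ for every bidder $i$ who has $p$ as a best price. If $p=w^-$, list the competitive outcome.

The values are **generic** if they satisfy the following two conditions.

- **(G1)** No two bidders have a value in common.
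- **(G2)** There are no prices $0\le c<p<w^+$ with $p\in T$ such that the relation
$$0<L_i(c)\in\{L_i(p),F_i(p)\}\tag{1}$$
holds for two different bidders, or holds for one bidder while $c\in T$.

**Lemma 1.** *Fix the supply, the block sizes, and which blocks of each bidder have equal values. Treat each bidder's distinct values as variables. Then the values that are not generic lie in a finite union of hyperplanes.*

**Proposition 1.**

*(a) For all values, the list is nonempty, and each listed outcome occurs with probability one in some equilibrium.*

*(b) For all values and every equilibrium, the realized outcome is almost surely a low price outcome or the competitive outcome. The lowest point in the support of the price is the price of a listed outcome that gives every bidder at least his expected equilibrium payoff.*

*(c) For generic values, every equilibrium produces one listed outcome with probability one, and the list has at most $n$ entries.*

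The proof rests on five further lemmas. The first collects elementary facts.

**Lemma 2.**

*(a) $F_i$ is continuous and nonincreasing, and strictly decreasing while positive. The same holds for $L_i$ on any interval where $R_i$ is constant. Moreover, $L_i$ is right-continuous and $L_i(p-)\le L_i(p)\le F_i(p)$.*

*(b) $L_i=F_i$ on $[w^-,\infty)$. If $p<w^-$ and $R_i(p)>0$, then $R_i(p)<D_i(p)$ and $L_i(p)=V_i(R_i(p))-pR_i(p)>0$.*

*(c) $\pi_i=\max_{p\ge0}L_i(p)$. If $L_i(p)=\pi_i>0$, then $p\le w^-$, and $p$ is zero or the value of a rival.*

*(d) The list is nonempty. If $p$ is the smallest best price of any bidder, and is a best price of $i$, then $O(p,i)$ is listed when $p<w^-$, and the competitive outcome is listed when $p=w^-$.*

**Lemma 3.** *Each listed outcome occurs with probability one in some equilibrium.*

For the converse, define the *stopping price* of bidder $i$'s bid vector by
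$$\tau_i=\min\Big\{p\ge0:\ d_i(p)+\sum_{j\ne i}D_j(p)<m\Big\}.$$
This is the price that his bids would produce against truthful rivals. It depends only on his own bids, so the stopping prices are independent in equilibrium. Without overbidding,
$$P\le\tau_i\le w^+\qquad\text{and}\qquad R_i(\tau_i)>0.\tag{2}$$
Let $A=\{i:d_i(P)<D_i(P)\}$ be the set of bidders who withhold demand at the auction price. The next lemma is the main step.

**Lemma 4.** *In every equilibrium the following holds almost surely. If $Z(P)>0$, then $A$ has exactly one member $i$ and the outcome is $O(P,i)$. If $Z(P)\le0$, then $x_j\ge D_j(P)$ for every $j$.*

The proof looks near the lowest price at which two bidders withhold together. There each bidder can raise his bids in a way that costs almost nothing in all other events. Some bidders may lose slightly from their deviations, but the gains summed over bidders are positive.

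Lemma 4 turns the auction into a stopping game. Fix an equilibrium with expected payoffs $U_i$. Put $Y_i=\min_{j\ne i}\tau_j$ and
$$\Phi_i(z)=\mathbb E[F_i(Y_i);\,Y_i<z]+L_i(z)\Pr(Y_i\ge z),$$
where $\mathbb E[X;B]$ means $\mathbb E[X\mathbf 1_B]$. Lemma 2(a) gives
$$\Phi_i(z-)\le\Phi_i(z)\le\Phi_i(z+)=\mathbb E[F_i(Y_i);\,Y_i\le z]+L_i(z)\Pr(Y_i>z).\tag{3}$$

**Lemma 5.** *Almost surely, $P=\min_j\tau_j\le w^-$, and if $P<w^-$ then exactly one bidder $i$ has $\tau_i=P$ and the outcome is $O(P,i)$. Furthermore, $L_i(z)\le\Phi_i(z)\le U_i$ for all $z\ge0$, and $\Phi_i(\tau_i)=U_i$ almost surely. In particular, $U_i\ge\pi_i$.*

Let $\bar p$ be the highest point in the support of $P$. Say that bidder $i$ *approaches* $z$ if $\Pr(z-\varepsilon<\tau_i<z)>0$ for every $\varepsilon>0$.

**Lemma 6.** *Assume (G1), and let $z\le\bar p$.*

*(a) If $z\notin T$ is an atom of $P$, then some bidder approaches $z$.*

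*(b) If some bidder approaches $z$, then at least two do, $z\notin T$, and $z<\bar p$.*

*(c) The point $\bar p$ is an atom of $P$, belongs to $T$, and is less than $w^+$.*

**Proof of Proposition 1.** Part (a) follows from Lemmas 2(d) and 3.

(b) The first sentence follows from Lemmas 4 and 5. Let $p$ be the lowest point in the support of $P$. Then $F_j(p)\ge U_j\ge\pi_j$ for all $j$. If $p=w^-$, the competitive outcome is listed and occurs almost surely.

Suppose $p<w^-$. All stopping prices are almost surely at least $p$. If some $\tau_i$ has an atom at $p$, then $U_i=\Phi_i(p)=L_i(p)$. If none has, choose $i$ with $p$ in the support of $\tau_i$, so that $U_i=\Phi_i(p+)=L_i(p)$. In both cases $R_i(p)>0$, by (2) and because $R_i$ is a right-continuous step function.

Since $U_i\ge\pi_i$, Lemma 2 shows that $p$ is a best price of $i$. Hence $O(p,i)$ is listed. It gives $U_i$ to bidder $i$ and $F_j(p)\ge U_j$ to every other bidder $j$.

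(c) Suppose first that $P$ is almost surely equal to a constant $p$. The case $p=w^-$ was settled in (b). If $p<w^-$, independence gives a bidder $i$ with $\tau_i=p$ almost surely. The outcome is then $O(p,i)$ by Lemma 5, and it is listed by the argument in (b).

Suppose next that $P$ is not constant. By Lemma 6, nobody approaches $\bar p$, so the support of $P$ has a largest point $c$ below $\bar p$. Each $\tau_j$ is at least $\bar p$ with positive probability. By independence, therefore, no $\tau_j$ has mass in $(c,\bar p)$.

Independence also gives a bidder $k$ with $\tau_k\le\bar p$ almost surely. He has an atom at $\bar p$, so $U_k=\Phi_k(\bar p)$. For $i\ne k$ we have $Y_i\le\bar p$, so $\Phi_i$ is constant above $\bar p$. Since $\Pr(\tau_i\ge\bar p)>0$, (3) gives $U_i=\Phi_i(\bar p+)$. Thus for every $i$,
$$U_i=\mathbb E[F_i(Y_i);\,Y_i\le c]+h_i\Pr(Y_i>c),\tag{4}$$
where $h_k=L_k(\bar p)$, $h_i=F_i(\bar p)$ for $i\ne k$, and $\Pr(Y_i>c)>0$.

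Now let $i$ be a bidder who approaches $c$ or has an atom there. Then $U_i$ equals $\Phi_i(c-)$ or $\Phi_i(c)$. Since $\Phi_i\le U_i$, (3) gives $U_i=\Phi_i(c+)$, and comparison with (4) gives $L_i(c)=h_i$. We also have $R_i(c)>0$ by (2), using $c\notin T$ if $i$ approaches $c$. Hence $L_i(c)>0$, and (1) holds with $p=\bar p$.

If somebody approaches $c$, Lemma 6(b) supplies two such bidders. Otherwise $c$ is an atom of $P$, so there is one such bidder, and $c\in T$ by Lemma 6(a). In view of Lemma 6(c), both cases contradict (G2).

It remains to count. By (a) and Lemma 6(c), all listed prices are below $w^+$. By (G2), no bidder has two best prices below $w^+$. Assign each listed $O(p,i)$ to bidder $i$. If the competitive outcome is listed, then $Z(w^-)=0$, and we assign it to a bidder with $D_i(w^-)>0$, for whom $w^-$ is then a best price. No bidder is assigned two outcomes. *Q.E.D.*

The same lemmas show when a low price is unavoidable. Condition (G2) is not needed for this, nor is any bound on the size of a bidder.

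**Proposition 2.** *Assume (G1). In every equilibrium, the price is almost surely at most the largest element of $T$ below $w^+$. If in addition $Z$ never equals zero, then almost surely the price is below the competitive price and exactly one bidder receives less than his demand.*

**Proof.** The first claim follows from Lemma 6(c). If $Z$ never vanishes, then $w^-=w^+$. Hence $Z(P)>0$ almost surely, and Lemma 4 applies. *Q.E.D.*

The condition on $Z$ cannot be replaced by the requirement that every bidder demand less than $m$. With $m=2$ and three bidders who each demand one unit, the competitive outcome is listed.

**Example 1.** Let $m=10$, and let three bidders have one block each, with sizes $(8,8,1)$ and values $(10,9,6)$. At the prices $0,6,9$, the function $L_1$ equals $10,8,8$, the function $L_2$ equals $9,6,0$, and $L_3$ vanishes. The values are generic. There are therefore exactly two equilibrium outcomes. Both have price zero, and the allocations are $(1,8,1)$ and $(8,1,1)$.

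The procedure of Yoon (2024) first computes the maximum bids $(8.75,\,7.875,\,6)$ and drops bidder 3. It then computes $(9,\,8.25)$ and stops, giving bidder 2 two units at price 6. His payoff is 6, but a bid of zero guarantees him 9 whatever the others do. So no Nash equilibrium has this outcome. The reason is that the procedure does not keep track of options that bidders passed up in earlier steps.

**Example 2.** Let $m=3$, and let two bidders have blocks of size one with values $(10,6,3)$ and $(9,5,2)$. The competitive prices are $[5,6]$. Step 1 records the following numbers.

| $p$ | 0 | 2 | 3 | 5 |
|---|---|---|---|---|
| $L_1,\ F_1$ | 0, 19 | 8, 13 | 7, 10 | 6, 6 |
| $L_2,\ F_2$ | 0, 16 | 0, 10 | 6, 8 | 4, 4 |

Among the pairs considered in (G2), relation (1) holds only for $i=1$, $c=4$, $p=5$, so the values are generic. Every equilibrium yields either the allocation $(1,2)$ at price 2 or the allocation $(2,1)$ at price 3.

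### 3.2 Implementation with private values

In this subsection each bidder has a single block. Its size $q_i$ is public and, as in Yoon (2024), is capped at $m$. Its value $v_i\in(0,\infty)$ is private. A mechanism may be static or dynamic. An ex post equilibrium is a profile of type-dependent strategies that forms a Nash equilibrium at every value profile. Dominant strategy equilibria are a special case.

**Proposition 3.**

*(a) Suppose that a mechanism has an ex post equilibrium which, at every profile of distinct values, yields the allocation and payments of some equilibrium of the uniform price auction. Then $q_1=\dots=q_n$ and $m/q_1$ is an integer. Conversely, under this condition such a mechanism exists, with dominant strategies.*

*(b) For any quantity constraints, there is a dominant strategy mechanism which, at every profile of distinct values, yields the allocation of some equilibrium of the uniform price auction.*

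**Proof.** (a) Write $q(B)=\sum_{j\in B}q_j$, and suppose the condition fails. We first find a set $B$ and a bidder $\ell\notin B$ with
$$q(B)<m<q(B)+q_\ell.$$
Add bidders one at a time until their total reaches $m$. If the total overshoots, we are done. Otherwise we have a proper subset $S$ with $q(S)=m$, and there are $i\in S$ and $j\notin S$ with $q_i\ne q_j$. If $q_j>q_i$, take $B=S\setminus\{i\}$ and $\ell=j$. If $q_j<q_i$, take $B=(S\setminus\{i\})\cup\{j\}$ and $\ell=i$.

Since $q_\ell\le m$, the set $B$ is nonempty. Fix $i\in B$, put $e=q(B)+q_\ell-m>0$, and let $H>1$ be large. Set $v_\ell=H$. Give the members of $B$ distinct values above $H^2$, and all other bidders distinct values below $1/H$.

At this profile $w^+=H$, so the price is below $1/H$ by Proposition 2. For $j\in B$, Lemma 5 gives $v_j\,\mathbb E x_j\ge U_j\ge L_j(H)=q_j(v_j-H)$. Hence
$$\mathbb E x_j\ge q_j(1-1/H).\tag{5}$$
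If bidder $i$ has value 1 and imitates his high type, he therefore earns at least $q_i(1-1/H)^2$.

Now change $v_i$ to 1. Inequality (5) still holds for $j\in B\setminus\{i\}$. Let $r=\min\{q_\ell,\ m-q(B\setminus\{i\})\}$. Then $U_\ell\ge L_\ell(1)=r(H-1)$, so $\mathbb E x_\ell\ge r(1-1/H)$. Since $q(B\setminus\{i\})+r=m-\max\{q_i-e,0\}$, we obtain
$$U_i\le\mathbb E x_i\le\max\{q_i-e,0\}+m/H .$$
For large $H$ imitation is profitable, a contradiction.

Conversely, let all constraints equal $q$ and let $m=\kappa q$ with $\kappa$ an integer. Then $w^-$ is the $(\kappa+1)$th highest value, and every $R_i$ vanishes below it. The competitive outcome is thus listed. The English auction for $\kappa$ lots of size $q$ implements it in dominant strategies.

(b) We select a listed outcome at every profile $v$. Let $(p,i)$ be the lexicographically smallest pair such that $p$ is a best price of $i$, and take the outcome in Lemma 2(d). If there is no such pair, put $p=w^-$ and take the competitive outcome; no value then exceeds $p$. Zero-surplus units are assigned in the order of the bidders' indices.

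By Myerson (1981), if each $x_k$ is nondecreasing in $v_k$, then the payments $v_kx_k(v)-\int_0^{v_k}x_k(s,v_{-k})\,ds$ make truthful reporting dominant. So raise $v_k$ to $v_k'$, and mark the new selection with primes. We may assume $x_k>0$.

The function $R_k$ does not change. For $s<v_k$, the payoff $L_k(s)$ rises by $(v_k'-v_k)\min\{q_k,R_k(s)\}$, which is nondecreasing in $s$. Hence, if $k$ has a best price at $v$, his smallest best price does not fall.

*Case 1: $v_k>p$ and $k\ne i$.* The function $L_i$ is unchanged at $p$ and rises nowhere, so $(p',i')\le(p,i)$. If $i'=k$, then $R_k(p')>0$ and $p'<v_k$. Bidder $k$ would then have had a best price at most $p'$ at $v$, contrary to the choice of $(p,i)$. Hence $i'\ne k$ and $x_k'=q_k$.

*Case 2: $k=i$ or $v_k=p$.* Here $0<x_k\le\min\{q_k,R_k(p)\}$. So $k$ has a best price at $v'$, and $p'<v_k'$. If $i'\ne k$, then $x_k'=q_k$.

If $i'=k$, then $p'\ge p$. For $k=i$, this holds because his smallest best price does not fall. For $v_k=p$, it holds because $\pi_k\le F_k(p)=0$ forces $R_k$ to vanish below $p$. Thus $x_k'=\min\{q_k,R_k(p')\}\ge x_k$. *Q.E.D.*

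### 3.3 Extensions

The proof of Lemma 4 does not use independence, and its deviations depend only on the deviator's own bids. The lemma therefore holds for every correlated equilibrium without overbidding.

A reserve price is handled by removing the blocks that are not worth more than it and subtracting it from the other values, provided the remaining demand exceeds the supply. A procurement auction with a price cap above all costs reduces to our model when costs and offers are subtracted from the cap.

The pricing rule and the finiteness of the blocks matter. Under the highest losing bid rule, many bidders can reduce demand together at a price of zero (Brânzei *et al.*, 2023). Continuous bid schedules also support joint underpricing (Wilson, 1979; Back and Zender, 1993).

## 4 Conclusion

For generic values, finitely many blocks and no overbidding, the uniform price auction with complete information has at most $n$ Nash equilibrium outcomes, and one table of payoffs identifies them. Randomizing over bid schedules creates no others. With flat demands and private values, equilibrium allocations can be implemented in dominant strategies, but the uniform prices that go with them usually cannot.

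At nongeneric values, Proposition 1(b) restricts the mixed equilibria but does not describe all their price distributions. That description remains open here. So do the cases of uncertain supply and of bidders who choose the sizes of their blocks freely.

## Appendix

**Proof of Lemma 1.** Condition (G1) fails only on finitely many hyperplanes. Suppose that (G1) holds and that (1) holds for bidder $i$, with $c<p$ and $p\in T$. Write
$$L_i(c)=V_i(r)-cr=V_i(y)-py,$$
where $r=\min\{D_i(c),R_i(c)\}$, and $y$ is $\min\{D_i(p),R_i(p)\}$ or $D_i(p)$. Both $r$ and $y$ are positive, and they lie in a finite set that does not depend on the values.

If $y\le r$, then $V_i(y)-py<V_i(y)-cy\le L_i(c)$, a contradiction. Hence $r<y\le D_i(p)$, and
$$c=\frac{py-[V_i(y)-V_i(r)]}{r}.$$
Since $p$ is itself a value, the right side is one of finitely many linear forms in the values. Some value of bidder $i$ that exceeds $p$ has a nonzero coefficient in it. That variable is neither $c$ nor $p$, and it does not occur in the corresponding form for another bidder. Each violation of (G2) thus gives one of finitely many nontrivial linear equations. *Q.E.D.*

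**Proof of Lemma 2.** The maxima defining $F_i(p)$ and $L_i(p)$ are attained at $D_i(p)$ and $\min\{D_i(p),R_i(p)\}$, respectively. The function $R_i$ is a nondecreasing right-continuous step function that jumps only at rivals' values, and $R_i=\max\{0,D_i-Z\}$. These facts give (a) and (b).

By (a), a positive $L_i(p)$ can be increased by lowering $p$ slightly, unless $p$ is zero or a rival's value. By (a) and (b), $L_i$ is nonincreasing from $w^-$ on, and strictly decreasing there while positive. This gives (c).

If nobody has a best price, then all $\pi_j$ vanish and the competitive outcome is listed. Otherwise let $p$ be the smallest best price. Each $j$ with $\pi_j>0$ has a best price $p_j\ge p$, so $F_j(p)\ge F_j(p_j)\ge\pi_j$. This gives (d). *Q.E.D.*

**Proof of Lemma 3.** Take a listed outcome with price $p$ and payoffs $u_j\ge\pi_j$. We use the following bound on a deviation by bidder $j$ that results in the price $P'$:

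(∗) If $d_k(P')=D_k(P')$ for all $k\ne j$, then $x_j\le R_j(P')$, so $j$ earns at most $\pi_j$.

If $Z(p)<0$, truthful bidding produces the outcome, and it is an equilibrium by (∗).

Suppose $Z(p)\ge0$. Let $i$ be the rationed bidder or, if the outcome is competitive, any bidder with $D_i(p)>0$. If $p>0$, take a small $\delta\in(0,p)$ such that $[p-\delta,p)$ contains no value. Use these strategies:

- Bidder $i$ bids $p$ on his blocks worth more than $p$.
- Each bidder with blocks worth exactly $p$ bids on them a single independent draw from the uniform distribution on $[p-\delta,p]$.
- All other blocks are bid at their values.

The desired outcome results almost surely.

Fix a pure deviation by bidder $j$. When $P'\ge p$, he earns at most $F_j(p)=u_j$ if $j\ne i$, and at most $\pi_i$ by (∗) if $j=i$. This settles the case $p=0$. When $P'<p-\delta$, (∗) applies. Whether $P'<p-\delta$ does not depend on the draws, so we may assume that $P'\ge p-\delta$ for all draws.

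Put $r=R_j(p)$. When $P'<p$, we have $x_j\le r$, so $j$ earns at most $L_j(p)+m(p-P')$. There is no gain if $r=0$, and none for small $\delta$ if $L_j(p)<u_j$.

In the remaining case, $0<r\le D_j(p)$ and $L_j(p)=u_j=\pi_j>0$. By Lemma 2(c), some rival has a block worth $p$. Let $\beta$ be that rival's draw. With $d_j$ the deviating demand, let
$$s=\min\{z\ge p-\delta:\ d_j(z)<r\}.$$
Then $P'\ge\min\{s,p\}$, so we may assume $s<p$. For every draw, the gain is at most $m(p-s)$.

Consider the event $\beta>s$, which has probability $(p-s)/\delta$. If $P'<\beta$, the rival wins his blocks worth $p$, so $x_j$ falls short of $r$ by at least their size. If $P'\ge\beta$, then $x_j\le d_j(s)<r$. There are finitely many sums of block sizes, so in both cases $x_j\le r'$ for some $r'\in[0,r)$ that depends on neither $\delta$ nor the deviation.

Let $\theta=V_j(r)-V_j(r')-p(r-r')$, which is positive because $r\le D_j(p)$. On the event $\beta>s$, the gain is at most $m\delta-\theta$. The expected gain is therefore at most
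$$m(p-s)+(m\delta-\theta)\frac{p-s}{\delta},$$
which is nonpositive for $\delta\le\theta/(2m)$. *Q.E.D.*

**Proof of Lemma 4.** Let $C$ be the event that $|A|\ge2$ and $Z(P)>0$. We first note that
$$\text{outside } C,\quad \tau_i=P\ \text{ for every } i\in A.\tag{6}$$
Indeed, if $A=\{i\}$, then $d_i(P)+\sum_{j\ne i}D_j(P)=\sum_jd_j(P)<m$. If $Z(P)\le0$ and $i\in A$, then $d_i(P)+\sum_{j\ne i}D_j(P)<\sum_jD_j(P)\le m$.

Put $\rho=m-\sum_jd_j(P)>0$. For $i\in A$, define
$$a_i=D_i(P)-d_i(P),\qquad y_i=d_i(P)+\min\{a_i,\rho\},$$
$$g_i=[V_i(y_i)-Py_i]-[V_i(x_i)-Px_i].$$
At price $P$, the quantity $y_i$ is bidder $i$'s best choice among quantities up to $d_i(P)+\rho$. Since $x_i\le d_i(P)+\rho$, we have $g_i\ge0$, with equality only if $x_i\ge y_i$.

*Raising bids.* Say that bidder $i$ *raises to* $z$ if he replaces each $b_{ik}$ by $\max\{b_{ik},\min\{v_{ik},z\}\}$. His demand becomes $D_i$ on $[0,z)$ and remains $d_i$ on $[z,\infty)$. Hold fixed the rivals' bids and the randomness of the rationing rule, and let $\Delta_i$ be the change in his payoff.

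- If $P>z$, the inputs of the rationing rule are unchanged, so $\Delta_i=0$.
- If $P<z$ and $i\notin A$, the price is unchanged and he earns $F_i(P)$ both before and after. So $\Delta_i=0$.
- If $P<z$ and $i\in A$, then
$$\Delta_i\ge g_i-m(z-P).\tag{7}$$

To prove (7), note that the new price $P'$ lies in $[P,z]$. If $P'<z$, he earns $F_i(P')\ge V_i(y_i)-zy_i$. If $P'=z$, his rivals receive at most $\sum_{j\ne i}d_j(P)$. He then receives at least $y_i$ units, each worth at least $z$, and again earns at least $V_i(y_i)-zy_i$. Since $y_i\le m$, (7) follows.

*The event $C$ is null.* Suppose not, and let $t$ be the essential infimum of $P$ on $C$. Then $t<w^-$, so there is a smallest value $v^*$ above $t$. Take $\eta>0$ and $t'\in(t,v^*)$ with $\Pr(P=t')=0$. For each $i$, consider the unilateral deviation in which he draws his equilibrium bids and then raises to
$$z_i=\min\{\tau_i+\eta,\ t'\}.$$
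This deviation depends only on his own bids, so $\mathbb E\Delta_i\le0$.

If $P>t'$, then every $\Delta_i$ is zero. If $P<t'$, then $P<z_i$ for every $i$. By (6) and (7), it follows that $\Delta_i\ge-m\eta$ almost surely outside $C$.

On $C\cap\{P<t'\}$ we have $P\ge t$ almost surely, so each of bidder $i$'s first $D_i(P)$ units is worth at least $v^*$. Since $\sum_{i\in A}(x_i-d_i(P))\le\rho$,
$$\sum_{i\in A}g_i\ \ge\ (v^*-t')\sum_{i\in A}\big(y_i-\min\{x_i,D_i(P)\}\big)\ \ge\ (v^*-t')\Big(\sum_{i\in A}\min\{a_i,\rho\}-\rho\Big).$$
The last bracket is positive. If some $a_i\ge\rho$, this is because $A$ has a second member. Otherwise the bracket equals $\sum_{i\in A}a_i-\rho=Z(P)>0$. The bracket takes only finitely many values, so on $C$ it is at least a constant $\gamma>0$ that depends only on $m$ and the block sizes.

Adding the $n$ equilibrium inequalities gives
$$0\ \ge\ \sum_i\mathbb E\Delta_i\ \ge\ \big[\gamma(v^*-t')-nm(t'-t)\big]\Pr(C,\ P<t')-nm\eta .$$
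The probability is positive by the definition of $t$. Choose $t'$ so close to $t$ that the square bracket is positive, and then let $\eta\to0$. This is a contradiction.

*The allocation.* Use the same deviations with $t'$ above all values. Since $C$ is null, (6) and (7) give $\mathbb E[g_i;\,i\in A]\le m\eta$ for every $\eta>0$. Almost surely, then, $x_i\ge y_i$ for all $i\in A$. Each bidder $j$ outside $A$ receives at least $D_j(P)$.

If $Z(P)\le0$, then $\sum_{i\in A}a_i\le\rho$, so $y_i=D_i(P)$ for all $i\in A$. If $Z(P)>0$, then $A$ is nonempty, so $A=\{i\}$ for some $i$, and $y_i=R_i(P)>0$. The lower bounds on the quantities then add up to $m$, and the outcome is $O(P,i)$. *Q.E.D.*

**Proof of Lemma 5.** By (2), every $\tau_j$ is at least $P$. If $A$ is nonempty, (6) gives equality for some $j$ almost surely. If $A$ is empty, then $Z(P)<0$, so $P\ge w^+\ge\tau_j$. Thus $P=\min_j\tau_j$ almost surely.

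When $Z(P)>0$, the equality $\tau_i=P$ forces $d_i(P)<D_i(P)$. So $A=\{i:\tau_i=P\}$, and Lemma 4 describes the outcome. When $Z(P)\le0$, every $i$ earns $F_i(P)=L_i(P)$. In both cases bidder $i$ earns $F_i(Y_i)$ if $Y_i<\tau_i$, and $L_i(\tau_i)$ otherwise. By independence, $U_i=\mathbb E\,\Phi_i(\tau_i)$.

Let $z\notin T$, and let $i$ deviate to the bids $\min\{v_{ik},z\}$. The new price $P'$ is at most $Y_i$ by (2). There are three cases.

- If $P'<z$, he earns $F_i(P')\ge F_i(\min\{Y_i,z\})$.
- If $P'=z$, his rivals receive at most $\sum_{j\ne i}D_j(z)$, because $z$ is not a value. He receives at least $R_i(z)$ units, each worth at least $z$, and so earns at least $L_i(z)$.
- If $P'>z$, then $R_i(z)=0$, and he earns $0=L_i(z)$.

Hence $U_i\ge\Phi_i(z)$ for $z\notin T$, and by (3) for all $z\ge0$. It follows that $\Phi_i(\tau_i)=U_i$ almost surely. The inequality $\Phi_i\ge L_i$ follows from Lemma 2(a).

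Finally, suppose $\Pr(P>w^-)>0$. Then $w^-<w^+$, so $Z(w^-)=0$ and some $i$ has $F_i(w^-)>0$. Both $\tau_i$ and $Y_i$ exceed $w^-$ with positive probability. But for $z>w^-$,
$$\Phi_i(z)=\mathbb E F_i(\min\{Y_i,z\})<\mathbb E F_i(\min\{Y_i,w^-\})=\Phi_i(w^-),$$
which contradicts the optimality of $\tau_i$. *Q.E.D.*

**Proof of Lemma 6.** We begin with an observation.

(∗∗) Let $s\notin T$ and $s<w^-$. If $s$ maximizes $\Phi_i$, $R_i(s)>0$ and $\Pr(Y_i\ge s)>0$, then a rival of $i$ approaches $s$.

Otherwise, for $s'$ slightly below $s$, Lemma 2 would give
$$\Phi_i(s')-\Phi_i(s)=[L_i(s')-L_i(s)]\Pr(Y_i\ge s)>0.$$

(a) Some $i$ has $\Pr(\tau_i=z\le Y_i)>0$. Also $z<w^-$, because $z\le w^-$ and $w^-\in T$. Apply (∗∗) with $s=z$.

(b) Let $i$ approach $z$. There are maximizers $s\uparrow z$ of $\Phi_i$ with $s<z$, $s\notin T$ and $R_i(s)>0$. Since $s<\bar p$, we have $\Pr(Y_i\ge s)>0$. By (∗∗), a rival approaches each such $s$. One rival does so along a subsequence, and he approaches $z$. So at least two bidders approach $z$.

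Suppose that $z\in T$ or $z=\bar p$. We choose a bidder $i$ who approaches $z$ as follows.

- If $z\in T$, then $z>0$, and by (G1) it is the value of exactly one bidder. Take $i$ different from that bidder.
- If $z=\bar p\notin T$, independence gives a bidder $k$ with $\tau_k\le z$ almost surely. Take $i\ne k$, so that $\Pr(Y_i>z)=0$.

In both cases $z$ is not a value of $i$. Just below $z$, the function $R_i$ equals a constant $r$, and $0<r<D_i(z)$ by (2) and Lemma 2(b). Therefore
$$L_i(z-)=V_i(r)-zr<F_i(z).$$
In the first case we also have $R_i(z)>r$, and hence $L_i(z-)<L_i(z)$. For $s<z$, (3) gives
$$\Phi_i(z+)-\Phi_i(s)\ \ge\ [F_i(z)-L_i(s)]\Pr(s\le Y_i\le z)+[L_i(z)-L_i(s)]\Pr(Y_i>z).$$
Since $\Pr(Y_i\ge s)>0$, the right side is positive in both cases for all $s$ close to $z$. No such $s$ maximizes $\Phi_i$. This contradicts the fact that $i$ approaches $z$.

(c) By (b), nobody approaches $\bar p$, so it is an atom of $P$. By (a), it lies in $T$.

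Suppose $\bar p=w^+$. By (2), every $\tau_j$ then has an atom at $w^+$. Let $\ell$ be the only bidder who has the value $w^+$. Choose $s<w^+$ so close to $w^+$ that $[s,w^+)$ contains no value and carries no mass of any stopping price.

On $[s,w^+]$ the function $R_\ell$ is constant, and it is positive because $Z(w^+)<0$. Also $D_\ell(s)>0$. Hence $L_\ell(s)>0$, and $L_\ell(s)>L_\ell(w^+)$ by Lemma 2(a). This gives $\Phi_\ell(s)>\Phi_\ell(w^+)=U_\ell$, a contradiction. *Q.E.D.*
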